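# A Geometric-Mean Law for Regret in Noncooperative Games with Cluster Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated games in which members of a cluster observe each other's actions and know their own local payoffs, of range $L$. They see only realized values of their global payoffs, of known range $G\le L$. We give a procedure that, when followed by a whole cluster, keeps its members' internal regret of order $\sqrt{LGn}$ after $n\ge L/G$ periods, whatever the other players do. The bound is in root mean square, up to a factor logarithmic in $L/G$ and a constant exponential in the cluster's total number of actions. For small $G/L$, two examples give matching limits on guarantees against arbitrary outsiders. Even a centrally controlled cluster cannot stay below order $\sqrt{LGn}$ at all times. Independently randomizing players who do not observe each other's actions can be forced to order $L\sqrt n$ once $n\ge (L/G)^2$. In this worst-case sense, sharing actions shortens the time needed for high accuracy by the factor $L/G$, up to the same logarithm and constant.

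**Keywords:** Correlated equilibrium, internal regret, cluster monitoring, dual reduction, lower bounds.

## 1 Introduction

Gharehshiran and Krishnamurthy [1] introduced repeated games whose players are partitioned into clusters. Each payoff has a local part, which the player can evaluate from the actions shared within the cluster, and a global part, of which only the realized value is revealed. They combined regret matching [2] with its payoff-based version [3] and obtained convergence to correlated $\varepsilon$-equilibria. From a three-agent simulation they concluded that shared actions can speed up convergence by an order of magnitude. They proved no rate. This paper asks how much the shared actions are worth when they are used as well as possible.

**Main Results:** Let local payoffs have range $L$ and global payoffs range $G\le L$. A cluster knows nothing about the other players, so we require its guarantee to hold whatever they do. Its *learning time* is the time after which the empirical play violates its members' equilibrium constraints by at most $\varepsilon$, in root mean square. For $G\le L/40$ and $\varepsilon<G/2400$ we prove the following bounds.

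| Information inside the cluster | Learning time | Scope |
|---|---|---|
| Shared actions only | $O\big(LG\log(L/G)/\varepsilon^2\big)$ | every game (Theorem 1) |
| Central control, full information | $\Omega(LG/\varepsilon^2)$ | a three-agent game (Theorem 2) |
| Own payoffs only, independent randomization | $\Omega(L^2/\varepsilon^2)$ | a three-agent game (Theorem 3) |

The upper bound requires all members of the cluster to follow the procedure. Its constant is exponential in their total number of actions, but does not depend on the payoffs or on the rest of the network. Order $L^2/\varepsilon^2$ is attainable without shared actions, so their value is the factor $L/G$, up to a logarithm. When $\varepsilon$ is a small fixed fraction of the global stake $G$, the learning time drops from order $(L/\varepsilon)^2$ to $O((L/\varepsilon)\log(L/\varepsilon))$.

Standard internal-regret procedures [2,4,5] guarantee order $L\sqrt n$, however small $G$ is. Logarithmic or constant regret in self-play [6,7] uses exact expected payoffs against the opponents' mixed strategies. The closest work is by Tsuchiya, Ito and Luo [8], whose bounds grow as the square root of the total corruption of a game. These have the shape of ours if global payoffs are viewed as corruption. However, their players also observe whole vectors of expected payoffs. Merely sampling the actions can create corruption of order $n$, which returns their bounds to order $L\sqrt n$.

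In the other direction, Cesa-Bianchi and Shamir [9] obtain external regret of order $G\sqrt n$ when the large part of the payoff vector is known *before* acting. Theorem 2 shows that a cluster cannot reach this order, even if its members know each other's actions in advance.

**Context:** In the sensor networks that motivate [1], a cluster must balance its local task while sharing a channel with strangers. The first goal favors a regular schedule, and the second favors unpredictable play. The geometric mean is the cost of meeting both.

Several ingredients come from earlier work. Transmitting payoffs through play is standard [10]. Lemma 1 is inspired by Myerson's dual reduction [11] and by the harmonic decomposition of games [12], and it uses state elimination for Markov chains [13]. The private learners use exponential weights on pairs of actions [4]. They redirect excluded actions as in [9], and damp the estimator of [1,3] in the spirit of [14]. Theorem 3 combines the link between entropy and predictability [15] with an inequality of Gap-Hamming type [16,17], which we prove directly.

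## 2 Regret-Based Learning with Virtual Local Payoffs

### 2.1 Game Model

The repeated game has the following components.

1) *Players and Clusters:* A finite set of players is partitioned into clusters. We fix a cluster $C$ with $N$ labeled members. They observe each other's actions at the end of every period.

2) *Action Sets:* Player $k$ has a finite action set $\mathcal A^k$ with at least two elements. Put $\mathcal A=\times_{k\in C}\mathcal A^k$ and $d=\sum_{k\in C}|\mathcal A^k|$. We write $\mathbf a=(a^k,\mathbf a^{-k})$ for elements of $\mathcal A$. The symbol $c_d$ denotes constants of size at most $2^{O(d)}$, which may change between occurrences.

3) *Payoffs:* Member $k$ receives a local payoff $U_l^k(\mathbf a)\in[0,L]$ plus a global payoff in $[0,G]$, where $0<G\le L$. The global payoff may depend on the period and on all players' actions. We write $U_n^k(j)$ for the total payoff that action $j$ would have earned in period $n$, with all other actions fixed.

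4) *Information:* Member $k$ knows $\mathcal A$, $L$, $G$ and its own function $U_l^k$. After period $n$ it observes $\mathbf a_n$ and $U_n^k(a_n^k)$. There are no other messages.

5) *Strategies:* Members randomize independently. Players outside $C$, called *outsiders*, may use any strategies based on the entire past, but do not see the members' current draws.

From now on we normalize

$$L=1,\qquad G=\gamma\in(0,1],\qquad \Lambda=\log(3/\gamma).$$

### 2.2 Learning Procedure

A *game* on $\mathcal A$ is a family $H=(H^k)_{k\in C}$ of real functions on $\mathcal A$. Its regret vector $r_H(\mathbf a)$ has coordinates

$$r_H(\mathbf a)(k,i,j)=\mathbb I\{a^k=i\}\,[H^k(j,\mathbf a^{-k})-H^k(\mathbf a)],$$

indexed by $\mathcal I=\{(k,i,j):k\in C,\ i,j\in\mathcal A^k,\ i\ne j\}$.

In every period the cluster replaces its local game by a *virtual* game $V$. Each member learns privately on its virtual plus global payoff. The difference between local and virtual regret goes to a public account. The next lemma chooses $V$ so that this account does not grow in a prescribed direction $w$. It also gives each member an action that is within $O(\gamma)$ of dominant in $V$.

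**Lemma 1.** Let $U$ be a game with values in $[0,1]$, let $w$ be a probability vector on $\mathcal I$, and put $M=2Nd2^d$. One can construct a profile $\mathbf b$, sets $B^k\subseteq\mathcal A^k$ containing $b^k$, and a game $V$ such that:

- (a) $V^k(\mathbf a)=0$ if $a^k=b^k$, and $V^k(\mathbf a)=-\gamma$ if $a^k\notin B^k$;
- (b) $-M\le V^k\le M\gamma$;
- (c) $\langle w,r_V(\mathbf a)\rangle\ge\max\{\langle w,r_U(\mathbf a)\rangle,\,-M\gamma\}$ for all $\mathbf a\in\times_kB^k$.

*Proof.* We regard $w$ as transition rates and repeatedly eliminate the action with the largest exit rate. Ties are broken by a fixed rule.

1) *Elimination.* Start with $F_0^k=\mathcal A^k$ and $w_0^k(i,j)=w(k,i,j)$. For a game $H$ on $F_s=\times_kF_s^k$, put

$$\mathcal L_sH(\mathbf a)=\sum_k\sum_{j\in F_s^k\setminus\{a^k\}}w_s^k(a^k,j)\,[H^k(j,\mathbf a^{-k})-H^k(\mathbf a)].$$

Thus $\mathcal L_0H=\langle w,r_H\rangle$. Let $\rho_s=\max_{k,i}\sum_{j\ne i}w_s^k(i,j)$, with $i,j$ ranging over $F_s^k$. If $\rho_s>0$, take $(k,i)$ attaining it and delete $i$ from $F_s^k$. For distinct remaining actions $i',j$ set

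$$P(j)=w_s^k(i,j)/\rho_s,\qquad w_{s+1}^k(i',j)=w_s^k(i',j)+w_s^k(i',i)P(j).$$

Here $P$ is a probability vector on $F_{s+1}^k$. The sets and rates of other members are unchanged. For a function $h$ on $F_s$, define on $F_{s+1}$

$$\mathcal T_sh(\mathbf a)=h(\mathbf a)+\frac{w_s^k(a^k,i)}{\rho_s}\,h(i,\mathbf a^{-k}).$$

Let $H'$ be the game obtained by restricting $H^k$ to $F_{s+1}$ and applying $\mathcal T_s$ to every other component. Then

$$\mathcal T_s\mathcal L_sH=\mathcal L_{s+1}H'. \tag{1}$$

For members other than $k$, this holds because $\mathcal T_s$ acts only on coordinate $k$. For member $k$, multiply the following identity by $w_s^k(i',i)$, suppressing $\mathbf a^{-k}$:

$$H^k(i)-H^k(i')+\sum_jP(j)[H^k(j)-H^k(i)]=\sum_jP(j)[H^k(j)-H^k(i')].$$

Write $f_s^H=\mathcal T_{s-1}\cdots\mathcal T_0\mathcal L_0H$ and $\kappa=N2^d$. The coefficient in $\mathcal T_s$ lies in $[0,1]$, and there are fewer than $d$ eliminations. Hence (1) gives

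$$|f_s^H|\le\kappa\theta\rho_s\quad\text{whenever }H\text{ takes values in }[0,\theta]. \tag{2}$$

2) *Stopping.* Stop at the first stage $\tau$ at which some $\mathbf b\in F_\tau$ has $f_\tau^U(\mathbf b)\le-\kappa\gamma\rho_\tau$. By (2), this happens at the latest when $\rho_s=0$. Put

$$B^k=(\mathcal A^k\setminus F_\tau^k)\cup\{b^k\},\qquad J^k(\mathbf a)=\gamma\,\mathbb I\{a^k\notin B^k\},\qquad H=U+J.$$

The stopping rule and (2), applied to $U$ and $J$, yield

$$f_\tau^H(\mathbf b)\le0,\qquad -2\kappa\gamma\le f_s^H/\rho_s\le2\kappa\quad(s<\tau). \tag{3}$$

3) *Back substitution.* Let $\chi$ equal $f_\tau^H$ on $F_\tau$ and zero elsewhere. We construct games $Y_s$ on $F_s$ with $f_s^H-\mathcal L_sY_s=\chi$, starting from $Y_\tau=0$.

Suppose $(k,i)$ was eliminated at stage $s$. Let $Y_s=Y_{s+1}$ on $F_{s+1}$. On profiles with $a^k=i$, let all components other than $k$ vanish, and set

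$$Y_s^k(i,\mathbf a^{-k})=\sum_jP(j)Y_{s+1}^k(j,\mathbf a^{-k})-f_s^H(i,\mathbf a^{-k})/\rho_s.$$

Then $h=f_s^H-\mathcal L_sY_s$ vanishes when $a^k=i$. Since $Y_s'=Y_{s+1}$, identity (1) gives

$$h=\mathcal T_sh=f_{s+1}^H-\mathcal L_{s+1}Y_{s+1}=\chi\quad\text{on }F_{s+1},$$

as required. By (3), $Y_0$ takes values in $[-2\kappa d,2\kappa d\gamma]=[-M,M\gamma]$. By construction, for every member $k$, $Y_0^k(\mathbf a)=0$ whenever $a^k\in F_\tau^k$.

4) *The virtual game.* Set $V=Y_0-J$. Properties (a) and (b) follow from Step 3. Moreover $\mathcal L_0(U-V)=\chi$. This is nonpositive on $\times_kB^k$, because that set meets $F_\tau$ only at $\mathbf b$. This proves the first inequality in (c).

If $\tau>0$, then $\mathcal L_0U>-\kappa\gamma\rho_0\ge-M\gamma$, which gives the second. If $\tau=0$, then $V=-J$ and $\mathcal L_0V\ge-\gamma$. □

**Algorithm 1:** *Regret-Based Learning with Virtual Local Payoffs*

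0) **Initialization:** Each member transmits the integers $\lfloor U_l^k(\mathbf a)/\gamma\rfloor$, $\mathbf a\in\mathcal A$, in binary through its actions. This is done once and takes at most $c_d\Lambda$ periods. All members then know the game $\bar U^k=\frac\gamma2\lfloor U_l^k/\gamma\rfloor$. Define the *residual cost* $g_n^k$ by

$$\tfrac12U_n^k(j)=\bar U^k(j,\mathbf a_n^{-k})+\gamma-g_n^k(j). \tag{4}$$

Then $g_n^k(j)\in[0,\gamma]$, and member $k$ observes $g_n^k(a_n^k)$.

A *run* has a learning rate $0<\eta\le\eta_0=1/(64Md)$ and a discount factor $\lambda\in(0,1]$. It maintains a public account $\alpha_n\in\mathbb R^{\mathcal I}$ and private accounts $\beta_n^k(i,j)$, for $i\in\mathcal A^k$ and $j\in\mathcal A^k\cup\{*\}$. All accounts start at zero. Period $n$ of the run proceeds as follows.

1) **Public Computation:** Define

$$\Psi(\alpha,q)=\log\sum_{\iota\in\mathcal I}\exp\Big(\eta\Big[\alpha+\sum_{\mathbf a}q(\mathbf a)r_{\bar U}(\mathbf a)\Big]_\iota\Big)+\gamma\sum_{\mathbf a}\cosh(\eta q(\mathbf a)). \tag{5}$$

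This is strictly convex and coercive in $q\in\mathbb R^{\mathcal A}$. Let $q_n$ minimize $\Psi(\lambda\alpha_{n-1},\cdot)$. Let $w_n$ be the probability vector proportional to the exponentials in (5) at that point. Apply Lemma 1 to $\bar U$ and $w_n$ to obtain $\mathbf b_n$, $B_n^k$ and $V_n$.

2) **Action Selection:** Member $k$ puts $\tilde j=j$ for $j\in B_n^k$, and $\tilde j=b_n^k$ for all other $j$, including $*$. It forms the probability vector $u(i,j)\propto\exp(\eta\lambda\beta_{n-1}^k(i,j))$ on all pairs. Consider the continuous-time chain on $B_n^k$ in which each pair $(i,j)$ with $i\in B_n^k$ contributes rate $u(i,j)$ from $i$ to $\tilde j$. This chain is irreducible. Member $k$ draws $a_n^k$ from its invariant distribution $\sigma$, extended by zero outside $B_n^k$.

3) **Local Information Exchange:** Member $k$ observes $\mathbf a_n$ and computes $v(j)=V_n^k(j,\mathbf a_n^{-k})$.

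4) **Regret Update:** With $g=g_n^k$, set

$$\alpha_n=\lambda\alpha_{n-1}+r_{\bar U}(\mathbf a_n)-r_{V_n}(\mathbf a_n),\qquad \beta_n^k=\lambda\beta_{n-1}^k+\hat s_n,$$

where $\hat s_n=z-\eta^{-1}\log(1+\eta h)$ and

$$z(i,j)=\mathbb I\{a_n^k=i\}\,[v(\tilde j)-v(i)+g(i)],\qquad h(i,j)=\mathbb I\{a_n^k=\tilde j\}\,\frac{\sigma(i)}{\sigma(\tilde j)}\,g(\tilde j).$$

We use two schedules. The *static schedule* consists of runs $p=0,1,\dots$ of lengths $4^p\lceil\Lambda/\gamma\rceil$, with $\lambda=1$ and $\eta=2^{-p}\eta_0$. The *tracking schedule* with step size $\mu\in(0,1)$ is a single run with $\lambda=1-\mu$ and $\eta=\eta_0\min\{1,\sqrt{\mu\Lambda/\gamma}\}$.

*Remark 1.* Step 1 depends only on observed actions, so all members compute the same virtual game. No member needs another's mixed strategy or global payoffs.

## 3 Global Behavior and Convergence Analysis

### 3.1 Global Behavior and Learning Time

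For a sequence $\xi_t$, write $[\xi]_n=\sum_{t\le n}\lambda^{n-t}\xi_t$ and $\nu_n=[1]_n$. As in [1], the global behavior $\bar{\mathbf z}_n$ is the empirical distribution of the joint play of all players, here with weight $\lambda^{n-t}/\nu_n$ on period $t$. The *regret of the cluster* is

$$R_n=\max_{k\in C}\ \max_{i,j\in\mathcal A^k}\ \sum_{t\le n}\lambda^{n-t}\,\mathbb I\{a_t^k=i\}\,[U_t^k(j)-U_t^k(i)]\ \ge0.$$

In a static game, $\bar{\mathbf z}_n$ is a correlated $\varepsilon$-equilibrium in the sense of [1] exactly when $R_n\le\varepsilon\nu_n$ for every cluster. Write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

**Definition 1.** Take $\lambda=1$. The *learning time* $T(\varepsilon)$ of a procedure for $C$ is the least $n_0\ge1$ such that $\|R_n\|_2\le\varepsilon n$ for all $n\ge n_0$ and all strategies of the outsiders.

### 3.2 Rate of Convergence

**Theorem 1.** Suppose all members of $C$ follow Algorithm 1. For all payoffs as in Section 2.1, all strategies of the outsiders and all $n$:

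(i) Under the static schedule,
$$\|R_n\|_2\le c_d\big(\sqrt{\gamma\Lambda n}+\Lambda\big).$$
Moreover $R_n/n\to0$ almost surely.

(ii) Under the tracking schedule,
$$\|R_n\|_2\le c_d\big(\sqrt{\gamma\Lambda/\mu}+\Lambda\big).$$

Part (i) gives $T(\varepsilon)\le c_d\gamma\Lambda/\varepsilon^2$ for $\varepsilon\le\gamma$. If every cluster uses the static schedule in a static game, then $\bar{\mathbf z}_n$ converges almost surely to the set of correlated equilibria.

*Remark 2.* Suppose the global payoff functions change by at most $\delta$ per period. The mean age of the observations in $\bar{\mathbf z}_n$ is at most $1/\mu$. Thus $\bar{\mathbf z}_n$ violates the cluster's constraints in the *current* game by at most $R_n/\nu_n+2\delta/\mu$, and part (ii) bounds the tracking error.

*Proof.* Steps 1–4 concern a single run, with time counted from its start. Define

$$\ell_t^k=M\gamma-V_t^k(\mathbf a_t)\in[0,2M].$$

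We show that these losses control the second-order terms of both accounts, and that they average $O(\gamma)$.

We use one concentration fact. Let $(\mathcal G_t)$ be a filtration, and let $\xi_t$ be $\mathcal G_{t+1}$-measurable with $\mathbb E[e^{\xi_t}\mid\mathcal G_t]\le1$. Jensen's and Markov's inequalities give

$$\mathbb P([\xi]_n>x)\le e^{-x}\qquad(x\ge0). \tag{6}$$

For $\lambda=1$, Ville's inequality gives the same bound for $\sup_n[\xi]_n$. In that case all estimates below hold simultaneously for all $n$.

1) *One period of a private account.* Fix $k$ and drop it from the notation. Let $\mathcal G_t$ be generated by the past and by the period-$t$ actions of all other players. Write $\mathbb E_t$ for the corresponding conditional expectation and $\bar\ell_t=\mathbb E_t\ell_t$. Given $\mathcal G_t$, the vectors $v,g,u,\sigma$ are fixed and $a_t\sim\sigma$. Invariance of $\sigma$ means that

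$$\sum_{i\in B_t,\,j}u(i,j)\sigma(i)\,[\phi(\tilde j)-\phi(i)]=0\quad\text{for every }\phi:B_t\to\mathbb R. \tag{7}$$

We have $\eta\hat s_t\le3M\eta\le1$. Use $e^y\le1+y+y^2$ for $y\le1$, and $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$. These give, coordinatewise,

$$e^{\eta\hat s_t}\le1+\eta(z-h)+\eta^2(2z^2+3h^2).$$

By (7) with $\phi=v-g$, we have $\mathbb E_t\langle u,z-h\rangle=0$. By (7) with $\phi=1/\sigma$,

$$\mathbb E_t\langle u,h^2\rangle\le\gamma^2\sum_{i,j}u(i,j)\frac{\sigma(i)}{\sigma(\tilde j)}\le\gamma^2.$$

By (7) with $\phi=v$, the positive and negative parts of $v(\tilde j)-v(i)$ have equal weighted sums. The positive part is at most $M\gamma-v(i)$, and the absolute value is at most $2M$. Therefore

$$\mathbb E_t\langle u,z^2\rangle\le2\gamma^2+4M\sum_{i,j}u(i,j)\sigma(i)\,|v(\tilde j)-v(i)|\le2\gamma^2+8M\bar\ell_t.$$

Combining these bounds,

$$\mathbb E_t\langle u,e^{\eta\hat s_t}\rangle\le\exp\big(\eta^2(7\gamma^2+16M\bar\ell_t)\big). \tag{8}$$

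The quantity that $\hat s_t$ estimates is

$$s_t(i,j)=\mathbb I\{a_t=i\}\,[v(\tilde j)-g(\tilde j)-v(i)+g(i)].$$

For each pair, $e^{\eta(s_t-\hat s_t)}\le e^{-\eta\mathbb I\{a_t=i\}g(\tilde j)}+\eta h$ and $\mathbb E_th=\sigma(i)g(\tilde j)$. Also $e^{-y}\le1-y/2$ on $[0,1]$. Hence

$$\mathbb E_te^{\eta(s_t-\hat s_t)}\le e^{\eta^2\gamma^2},\qquad \mathbb E_te^{-\ell_t/(2M)}\le e^{-\bar\ell_t/(4M)}. \tag{9}$$

2) *The virtual losses are small.* Let $\Gamma(\beta)=\log\sum_{i,j}e^{\eta\beta(i,j)}$. By convexity,

$$\Gamma(\beta_t)=\Gamma(\lambda\beta_{t-1})+\log\langle u,e^{\eta\hat s_t}\rangle\le\lambda\Gamma(\beta_{t-1})+(1-\lambda)\Gamma(0)+\log\langle u,e^{\eta\hat s_t}\rangle.$$

There are at most $2d^2$ pairs, so

$$\eta[\hat s(i,j)]_n\le\log(2d^2)+\big[\log\langle u,e^{\eta\hat s}\rangle\big]_n.$$

Apply (6) to (8) and to each inequality in (9). With probability at least $1-c_de^{-x}$, we obtain $[\bar\ell]_n\le2[\ell]_n+4Mx$ and, for all pairs,

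$$[s(i,j)]_n\le\frac{\log(2d^2)+3x}{\eta}+8\eta\gamma^2\nu_n+32M\eta[\ell]_n. \tag{10}$$

Here we used $64M^2\eta^2\le1$.

Lemma 1(a) gives $v(b_t)=0$, so $\sum_is_t(i,*)\ge\ell_t-(M+1)\gamma$. Sum (10) over $i$ with $j=*$. Since $32Md\eta\le1/2$, the last term can be absorbed on the left. This gives the first bound below, and substitution into (10) gives the second:

$$[\ell]_n\le c_d\Big(\frac{1+x}\eta+\gamma\nu_n\Big),\qquad [s(i,j)]_n\le c_d\Big(\frac{1+x}\eta+\eta\gamma\nu_n\Big). \tag{11}$$

3) *The public account.* Let $\Phi(\alpha)=\min_q\Psi(\alpha,q)$. It is convex, and $\Phi(0)\le c_d$. At any $\alpha$, let $q$ be the minimizer and $w$ the associated weights. The first-order condition is

$$\langle w,r_{\bar U}(\mathbf a)\rangle=-\gamma\sinh(\eta q(\mathbf a))\quad\text{for all }\mathbf a. \tag{12}$$

The left side lies in $[-1,1]$, so $\eta|q(\mathbf a)|\le\operatorname{arsinh}(1/\gamma)\le\Lambda$. Consequently

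$$\eta\max_\iota\alpha(\iota)\le\Phi(\alpha)+|\mathcal A|\Lambda. \tag{13}$$

In period $t$, put $y=r_{V_t}(\mathbf a_t)$ and $f=\langle w_t,r_{\bar U}(\mathbf a_t)\rangle$. To bound $\Phi(\alpha_t)$, evaluate $\Psi(\alpha_t,\cdot)$ at $q_t$ with its coordinate $\mathbf a_t$ decreased by one. This cancels the increment $r_{\bar U}(\mathbf a_t)$ in the exponentials.

Relative to $\Psi(\lambda\alpha_{t-1},q_t)$, the first term of (5) changes by

$$\log\langle w_t,e^{-\eta y}\rangle\le-\eta\langle w_t,y\rangle+\eta^2\langle w_t,y^2\rangle.$$

For the second term, use $\cosh(\theta-\eta)\le(1+\eta^2)\cosh\theta-\eta\sinh\theta$ and $\cosh\theta\le1+|\sinh\theta|$. By (12), its change is at most $\eta f+\eta^2(\gamma+|f|)$.

This last expression is increasing in $f$, and $f\le\langle w_t,y\rangle$ by Lemma 1(c). The first-order terms therefore cancel. Since $|y|\le2M$,

$$\Phi(\alpha_t)-\Phi(\lambda\alpha_{t-1})\le\eta^2\big(\gamma+3M\langle w_t,|y|\rangle\big).$$

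By Lemma 1(b), $y(k,i,j)\le\ell_t^k$. Using Lemma 1(c) again,

$$\langle w_t,|y|\rangle=2\langle w_t,y^+\rangle-\langle w_t,y\rangle\le2\sum_k\ell_t^k+M\gamma.$$

Iterate, using convexity as in Step 2, and apply (13). On every sample path,

$$\max_\iota\alpha_n(\iota)\le c_d\Big(\frac\Lambda\eta+\eta\gamma\nu_n+\eta\sum_k[\ell^k]_n\Big). \tag{14}$$

4) *Adding the accounts.* For an action $j\notin B_t^k$, Lemma 1(a) gives

$$v(j)-g(j)\le-\gamma\le v(\tilde j)-g(\tilde j).$$

By (4), half of the true regret in coordinate $(k,i,j)$ is therefore at most $\alpha_n(k,i,j)+[s^k(i,j)]_n$. Combine (14) with (11) for all members. With probability at least $1-c_de^{-x}$, the regret of the run is at most

$$c_d\Big(\frac{\Lambda+x}{\eta}+\eta\gamma\nu_n\Big). \tag{15}$$

5) *The schedules.* Initialization contributes at most $c_d\Lambda$. For (ii), insert $\nu_n\le1/\mu$ and the chosen $\eta$ in (15), and integrate the tail.

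For (i), the largest regret during run $p$ is at most $c_d2^p(\Lambda+x)$ with probability at least $1-c_de^{-x}$. Its root mean square is thus at most $c_d2^p\Lambda$. A run $p\ge1$ that has begun by time $n$ satisfies $2^p\le2\sqrt{\gamma n/\Lambda}$. Summing over the runs proves the bound.

Finally, take $x=p$. By the Borel–Cantelli lemma, the regret of run $p$ is almost surely $O(p2^p)$. That run starts after at least $4^{p-1}$ periods, so $R_n/n\to0$. □

## 4 Two Extremal Examples

Both examples have the layout of the simulation in [1]: agents 1 and 2 form the cluster, and agent 3 is an outsider. Throughout, $\lambda=1$.

### 4.1 The Geometric Mean Is Necessary

The three agents choose $x,y,o\in\{-1,1\}$, respectively. The local game is matching pennies:

$$U_l^1=\frac{1+xy}2,\qquad U_l^2=\frac{1-xy}2.$$

Agents 1 and 3 both receive the global payoff $\gamma(1+xo)/2$. Agent 2 receives none.

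**Theorem 2.** Let $\gamma\le1/2$ and let $T\ge1/\gamma$ be an integer. Agent 3 has a strategy against which every procedure for the cluster satisfies

$$\max_{T\le n\le2T}\mathbb ER_n\ge\frac{\sqrt{\gamma T}}{32}.$$

This holds even if one controller, who knows the game and the entire past, chooses both actions. Consequently $T(\varepsilon)\ge\gamma/(64\varepsilon)^2$ for $\varepsilon\le\gamma/128$.

*Remark 3.* The outsider in the proof is a regularized follow-the-leader learner for its own payoff. It can infer $x$ from that payoff.

*Proof.* Put $m=\lceil\sqrt{\gamma T}\rceil\le2\sqrt{\gamma T}$ and $S_n=\sum_{t\le n}x_t$. Let $\phi(s)=s^2/(2m)$ for $|s|\le m$, and $\phi(s)=|s|-m/2$ otherwise. Agent 3 draws $o_t$ with mean $\phi'(S_{t-1})$.

1) *Small regret requires balance.* The two regrets of agent 1 sum to $-\sum_t(x_ty_t+\gamma x_to_t)$. The larger regret of agent 2 is $\frac12(\sum_tx_ty_t+|S_n|)$. Hence

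$$4R_n\ge|S_n|-\gamma\sum_{t\le n}x_to_t.$$

2) *Balance is costly.* Since $\phi$ is convex and $S_t$ is an integer,

$$\phi(S_t)-\phi(S_{t-1})\ge\phi'(S_{t-1})x_t+\frac{\mathbb I\{|S_{t-1}|<m\}}{2m}.$$

We have $\mathbb E[x_to_t]=\mathbb E[x_t\phi'(S_{t-1})]$, $\phi(s)\le|s|$ and $\gamma\le1/2$. Summing gives

$$4\,\mathbb ER_n\ge\frac12\mathbb E|S_n|+\frac\gamma{2m}\sum_{t=0}^{n-1}\mathbb P(|S_t|<m). \tag{16}$$

3) *The trade-off.* Let $D$ be the maximum in the theorem. If $D>m/16$, we are done. Otherwise (16) gives $\mathbb E|S_t|\le m/2$, and so $\mathbb P(|S_t|<m)\ge1/2$, for $T\le t\le2T$. Then (16) at $n=2T$ gives $D\ge\gamma T/(16m)\ge\sqrt{\gamma T}/32$.

For the last claim, assume $T(\varepsilon)$ is finite and take $T=\max\{T(\varepsilon),\lceil1/\gamma\rceil\}$. Then $D\le2\varepsilon T$, so $T\ge\gamma/(64\varepsilon)^2\ge4/\gamma$. This forces $T=T(\varepsilon)$. □

### 4.2 Shared Actions Are Necessary

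Now the cluster plays two copies of matching pennies at once. Agent 1 chooses $a^1=(x,x')$ and agent 2 chooses $a^2=(y,y')$, both in $\{-1,1\}^2$. Put

$$\zeta=xy+x'y',\qquad U_l^1=\frac{2+\zeta}4,\qquad U_l^2=\frac{2-\zeta}4.$$

Agent 3 chooses a pair of guesses $(o^1,o^2)$. Agent $k\in\{1,2\}$ receives the global payoff $\gamma\,\mathbb I\{o^k\ne a^k\}$. The payoff of agent 3 is any one-to-one function of $(a^1,a^2)$ into $[0,\gamma]$, so it learns their past actions.

**Theorem 3.** Let $\gamma\le1/40$. Suppose agents 1 and 2 know the game and randomize independently, but each observes only its own actions and its own local and global payoffs. For any strategies of theirs, agent 3 has a strategy such that, for every $n$,

$$\|R_n\|_2\ge\min\Big\{\frac{\gamma n}{2400},\ \frac{\sqrt n}{100}\Big\}.$$

Consequently $T(\varepsilon)\ge1/(100\varepsilon)^2$ for $\varepsilon<\gamma/2400$.

Thus, without shared actions, an arbitrarily small global payoff eventually causes regret on the scale of the local game. The agents are free to signal through their payoffs. The order $\sqrt n$ is attained by treating each agent as a singleton cluster in Theorem 1, with its whole payoff counted as global.

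The proof uses the following inequality.

**Lemma 2.** Let $X,Y$ be independent random vectors in $\{-1,1\}^m$, with relative entropies $\kappa_X,\kappa_Y$ from the uniform distribution. Then

$$\operatorname{Var}\langle X,Y\rangle\ge m/11-2(\kappa_X+\kappa_Y).$$

*Proof.* Let $\Sigma_X,\Sigma_Y$ be the covariance matrices. By independence, $\operatorname{Var}\langle X,Y\rangle\ge\operatorname{tr}(\Sigma_X\Sigma_Y)$.

Add to $X$ an independent uniform vector on $[-1,1]^m$. The sum has differential entropy $m\log4-\kappa_X$ and covariance $P_X=\Sigma_X+I/3$. The Gaussian maximum-entropy bound gives

$$\log\det P_X\ge m\log\frac8{\pi e}-2\kappa_X,$$

and likewise for $Y$. The eigenvalues of $P_XP_Y$ are positive, and $\operatorname{tr}\Sigma_X,\operatorname{tr}\Sigma_Y\le m$. Using $t\ge1+\log t$,

$$\operatorname{tr}(\Sigma_X\Sigma_Y)+\frac{7m}9\ge\operatorname{tr}(P_XP_Y)\ge m+2m\log\frac8{\pi e}-2(\kappa_X+\kappa_Y).$$

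Finally, $\frac29+2\log\frac8{\pi e}>0.0916>\frac1{11}$. □

*Proof of Theorem 3.* By perfect recall, we may use behavior strategies. Let $\sigma_t^k$ be the mixed action of agent $k$ at its private history. Agent 3 guesses a most likely action under $\sigma_t^k$, with fixed tie-breaking. By induction, the private history of agent $k$ is a function of its own past actions and the past values of $\zeta$. In particular, agent 3 can compute its guesses. Put

$$\delta_t^k=\max_i\sigma_t^k(i)-\frac14,\qquad \Delta=\mathbb E\sum_{t\le n}(\delta_t^1+\delta_t^2),\qquad W=\sum_{t\le n}x_ty_t.$$

1) *Small regret requires unpredictability.* Replacing every action by the uniform mixture gains either agent at most $3R_n$. The two local gains cancel. The expected global gain of agent $k$ is $\gamma\,\mathbb E\sum_t\delta_t^k$. Thus

$$\gamma\Delta\le6\,\mathbb ER_n. \tag{17}$$

2) *Small regret requires balance.* Always flipping the first coordinate gains either agent at most $4R_n$. The local gain is $-W/2$ for agent 1 and $W/2$ for agent 2.

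In each period, the global gain lies in $[-\gamma,\gamma]$. It has nonnegative conditional mean, because the guess is a most likely action. The total global gain of agent $k$ is therefore at least a martingale $Q_n^k$ with $\mathbb E(Q_n^k)^2\le\gamma^2n$. Hence $|W|\le8R_n+2\max_k|Q_n^k|$, and

$$\|W\|_2\le8\|R_n\|_2+2\gamma\sqrt{2n}. \tag{18}$$

3) *Unpredictability prevents balance.* Let $E=\{t\le n:x_tx_t'\ne y_ty_t'\}$. These are exactly the periods with $\zeta_t=0$. Let $\Pi$ record all the products $x_tx_t'$ and $y_ty_t'$, together with both agents' actions outside $E$. Then $\Pi$ determines the sequence $\zeta$. The action sequences consistent with $\Pi$ are parametrized freely by $(x_E,y_E)\in\{-1,1\}^E\times\{-1,1\}^E$.

The probability of a pair of action sequences is

$$\prod_t\sigma_t^1(a_t^1)\cdot\prod_t\sigma_t^2(a_t^2).$$

Each factor depends only on that agent's actions and on $\zeta$. Hence $x_E$ and $y_E$ are independent given $\Pi$.

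The relative entropy of $\sigma_t^k$ from uniform is at most $\log(1+4\delta_t^k)\le4\delta_t^k$. By the chain rule, that of the whole action sequence is at most $4\Delta$. Conditioning on $\Pi$ and applying the chain rule again, the conditional relative entropies of $x_E$ and $y_E$ have expected sum at most $4\Delta$.

Given the past and $a_t^2$, exactly two actions of agent 1 put $t$ outside $E$. Their total probability is at most $1/2+2\delta_t^1$. So $\mathbb E|E|\ge n/2-2\Delta$, and Lemma 2 yields

$$\mathbb EW^2\ge\mathbb E\operatorname{Var}(W\mid\Pi)\ge\frac{\mathbb E|E|}{11}-8\Delta\ge\frac n{22}-9\Delta. \tag{19}$$

4) *Combining the bounds.* Suppose $\|R_n\|_2\le\gamma n/2400$. Then (17) gives $\Delta\le n/400$, and (19) gives $\|W\|_2\ge0.151\sqrt n$. Since $2\sqrt2\,\gamma\le0.071$, inequality (18) gives $\|R_n\|_2\ge\sqrt n/100$. The bound on the learning time follows by taking $n=T(\varepsilon)$. □

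## 5 Conclusion

We determined, up to a logarithm, the worst-case value of shared actions for a cluster of fixed size facing arbitrary outsiders. For weak global interaction and high accuracy, the learning time has order $LG/\varepsilon^2$ with shared actions. It has order $L^2/\varepsilon^2$ for independently randomizing players without them. The lower bounds concern guarantees against arbitrary outsiders, and do not cover networks in which all players are known to follow one protocol. We have not closed the factor $\log(L/G)$ between Theorems 1 and 2, and we do not know whether the exponential dependence on $d$ is necessary.

## References

1. Gharehshiran, O.N., Krishnamurthy, V.: Learning correlated equilibria in noncooperative games with cluster structure. In: *GameNets* (2012)
2. Hart, S., Mas-Colell, A.: A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68, 1127–1150 (2000)
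3. Hart, S., Mas-Colell, A.: A reinforcement procedure leading to correlated equilibrium. In: *Economic Essays: A Festschrift for Werner Hildenbrand*, pp. 181–200 (2001)
4. Stoltz, G., Lugosi, G.: Internal regret in on-line portfolio selection. *Machine Learning* 59, 125–159 (2005)
5. Blum, A., Mansour, Y.: From external to internal regret. *Journal of Machine Learning Research* 8, 1307–1324 (2007)
6. Anagnostides, I., Farina, G., Kroer, C., Lee, C.-W., Luo, H., Sandholm, T.: Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. arXiv:2204.11417 (2022)
7. Liu, M., Farina, G., Ozdaglar, A.: Constant individual regret in general games. arXiv:2608.31166 (2026)
8. Tsuchiya, T., Ito, S., Luo, H.: Corrupted learning dynamics in games. arXiv:2412.07120 (2024)
9. Cesa-Bianchi, N., Shamir, O.: Bandit regret scaling with the effective loss range. arXiv:1705.05091, Section 3 (2017)
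10. Hart, S., Mansour, Y.: How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior* 69, 107–126 (2010)
11. Myerson, R.B.: Dual reduction and elementary games. *Games and Economic Behavior* 21, 183–202 (1997)
12. Candogan, O., Menache, I., Ozdaglar, A., Parrilo, P.A.: Flows and decompositions of games: Harmonic and potential games. *Mathematics of Operations Research* 36, 474–503 (2011)
13. Grassmann, W.K., Taksar, M.I., Heyman, D.P.: Regenerative analysis and steady state distributions for Markov chains. *Operations Research* 33, 1107–1116 (1985)
14. Neu, G.: Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In: *Advances in Neural Information Processing Systems* (2015)
15. Gossner, O., Vieille, N.: How to play with a biased coin? *Games and Economic Behavior* 41, 206–226 (2002)
16. Chakrabarti, A., Regev, O.: An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing* 41, 1299–1317 (2012)
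17. Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O.: Communication complexity of estimating correlations. arXiv:1901.09100 (2019)
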